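# The Memory Cost of Logarithmic Regret for Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic regret for nondegenerate Bandits with Knapsacks is obtained by keeping an exact record of past consumption, while a memoryless rule loses order $\sqrt T$ even when the distributions are known. We determine how much must be remembered. Suppose that time is binding, along with $p$ divisible and $q$ indivisible resources. For almost every budget rate, logarithmic regret at all horizons up to $T$ takes $T^{p/2+q/(q+2)}$ memory states, up to logarithmic factors, and we find the optimal regret for every smaller memory. Announcing the horizon saves nothing when the resources are divisible. For one indivisible resource, as in dynamic pricing with limited supply, it lowers the optimal number of states from $T^{1/3}$ to $T^{1/4}$. The lower bounds hold with known distributions, and the matching algorithms learn them.

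## 1. Introduction.

### 1.1. Motivation.

In Bandits with Knapsacks (BwK) [3], every pull of an arm earns a random reward and uses random amounts of limited resources. Flajolet and Jaillet [9] obtain logarithmic regret in two steps. The first identifies an optimal basis of a linear program. The second, *load balancing*, compares the consumption so far with a pacing target and picks an arm of the basis that corrects the difference. They also show that the correction matters: sampling arms independently from the optimal solution has regret $\Omega(\sqrt T)$.

Independent sampling remembers nothing, whereas a load balancer remembers the elapsed time and the exact consumption. We ask what can be achieved with $M$ memory states. Learning turns out to need only $O(\ln\ln T)$ bits, while load balancing typically needs a constant multiple of $\ln T$ bits. We compute the constant in three cases:

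- Case 1, where the binding resources other than time are divisible, like money in an auction;
- Case 2, where they are any mix of divisible and indivisible resources, and one controller must serve all horizons up to $T$;
- Case 3, where there is one indivisible resource and the horizon is announced.

### 1.2. Problem statement and contributions.

There are $K$ arms and $d$ resources besides time. Pulling arm $a_t$ in round $t$ yields a reward in $[0,1]$ and a consumption vector $c_t\in[0,1]^d$. These are drawn from a distribution attached to the arm, independently of the past. The means for arm $k$ are $\mu^r_k$ and $\mu^c_k$.

With horizon $T$, the budgets are $Tb$ for a fixed $b\in(0,1)^d$. Rewards are collected through round $T$, but only before the first round $\tau^*$ in which a budget is exceeded. As in [9], the regret $R_T$ is measured against the best non-anticipating policy that knows the distributions. That policy has unlimited memory.

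An *$M$-state controller* holds a state $S_t$, one of $M$, after $t$ rounds. It draws the next arm from a distribution determined by the state. It then draws the next state from a distribution determined by the state, the arm and the outcome. These rules are the same in every round and may depend arbitrarily on $b$ and $T$. This is the finite-memory model of Cover and Hellman [8]. Whatever the controller knows about the time or the remaining budgets is part of its state.

For a given controller, let $\bar R_T=\max_{t\le T}R_t$, where $R_t$ refers to horizon $t$ and budgets $tb$. This is the natural criterion for the load balancers of [9], which follow the pacing target at all times.

**Assumption 1.** The linear program
$$
\mathrm{obj}=\max\Big\{\sum_k\mu^r_k\xi_k\;:\;\sum_k\mu^c_k\xi_k\le b,\ \ \sum_k\xi_k\le1,\ \ \xi\ge0\Big\}
$$
has a unique optimal solution $\xi$. This solution is nondegenerate and makes the time constraint tight.

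Let $\mathcal K^*$ be the support of $\xi$ and $\mathcal C^*$ the set of binding resources other than time, so that $|\mathcal K^*|=|\mathcal C^*|+1$.

**Assumption 2.** The set $\mathcal C^*$ consists of $q$ *indivisible* and $p$ *divisible* resources. An indivisible resource is consumed in amounts $0$ or $1$. For some arm $k_0\in\mathcal K^*$, the joint consumption of the divisible resources has a nonzero absolutely continuous part on $\mathbb R^p$.

Write $b^\circ\in\mathbb R^q$ for the budget rates of the indivisible binding resources, and $\|x\|$ for the sup-norm distance from $x$ to the nearest integer vector.

**Assumption 3.** If $q\ge1$, then $\inf_{j\ge1}j^{1/q}\ln^2(2j)\,\|jb^\circ\|>0$.

By the Borel–Cantelli lemma, Assumption 3 holds for almost every $b$. Assumptions 1 and 2 are in force throughout, and Assumption 3 only where stated.

**Contributions.** Under these assumptions, the following numbers of states are necessary and sufficient for $O(\ln T)$ regret, up to powers of $\ln T$.

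| Binding resources besides time | Criterion $\bar R_T$ | Criterion $R_T$ |
|---|---|---|
| $p$ divisible | $T^{p/2}$ | $T^{p/2}$ |
| one indivisible | $T^{1/3}$ | $T^{1/4}$ |
| $p$ divisible, $q$ indivisible | $T^{p/2+q/(q+2)}$ | not determined here |

Below the threshold, the best value of $\bar R_T$ is $\sqrt T\,M^{-1/\kappa}$ up to logarithmic factors, where
$$\kappa=p+\frac{2q}{q+2}.$$
For $q=1$ we also characterize the memory required at every budget rate. Our controllers use only $K$, $b$, $T$, $M$ and the list of resources consumed in whole units. The lower bounds allow the controller to depend on the distributions.

### 1.3. Literature review.

Worst-case regret for BwK was settled in [3] and [1]. The logarithmic bounds of [9] were improved and extended by Sankararaman and Slivkins [18], Li, Sun and Ye [14], and Kumar and Kleinberg [12]. Braverman et al. [6] study pacing against expert benchmarks. None of these works restricts memory. Simchi-Levi, Xu and Zhao [19] restrict the number of switches instead.

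Without knapsacks, finite-state bandit rules are studied in [8], algorithms with a constant number of words in [15], and memory–batch trade-offs for Lipschitz bandits in [16]. We know of no earlier trade-off between regret and the number of states for BwK.

Saving space by unbiased random updates goes back to Morris's counter [17]. Aldous and Shepp [2] bound the precision of a finite-state timer. Karpelevich [11] shows that Farey fractions govern the eigenvalues of stochastic matrices, which is the closest analogue we know of Theorem 3. Our steering rule is Blackwell's [5]. The lower bound in Case 3 combines the loop-erasure decomposition of a path (see [13]) with a Fourier argument in the style of Halász [10].

**Organization.** Section 2 gives applications and Section 3 the common algorithm. Sections 4, 5 and 6 treat the three cases. The two longest proofs are in the Appendix.

**Notations.** We let the controller keep running after $\tau^*$. The vector $Y_t$ is the consumption of the resources in $\mathcal C^*$ during the first $t$ rounds, $D_t=Y_t-tb$ is the imbalance, and $n_{k,t}$ counts the pulls of arm $k$. Vectors are restricted to $\mathcal C^*$ when the context requires it, and $|\cdot|$ is the Euclidean norm.

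The letter $L$ denotes a positive constant that depends on the instance but not on $T$, $M$ or the controller. It may change from line to line. We take $T$ large, and $f\lesssim g$ means $f\le g\ln^LT$.

## 2. Applications.

**Repeated second-price auctions.** If the highest competing bid has a density, payments are divisible in the sense of Assumption 2, despite the atom at zero. When the optimal solution mixes two bids, logarithmic regret takes $\frac12\log_2T\pm O(\ln\ln T)$ bits.

**Dynamic pricing with limited supply.** A sale uses one item. When the optimal solution mixes two prices, the leading term for a typical supply rate is $\frac13\log_2T$ bits. It drops to $\frac14\log_2T$ if the number of customers is announced. With any fixed number of binding inventories it stays below $\log_2T$, the space needed just to count the customers.

## 3. Algorithmic ideas.

### 3.1. Preliminaries.

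We use two classical results.

**Lemma 1** (Burkholder [7]). *A real martingale $(Z_t)$ satisfies $\mathbb P[\sum_t(Z_{t+1}-Z_t)^2>x^2]\le 3\sup_t\mathbb E|Z_t|/x$ for all $x>0$.*

**Lemma 2** (Banaszczyk [4]). *If all nonzero vectors of a full-rank lattice in $\mathbb R^n$ have norm at least $\lambda$, then every point of $\mathbb R^n$ is within $n/(2\lambda)$ of the dual lattice.*

By Assumption 1 and strict complementarity, time and the resources in $\mathcal C^*$ have positive dual prices $\zeta_0$ and $\zeta$. The gap $\Delta_k=\zeta_0+\zeta\cdot\mu^c_k-\mu^r_k$ is zero on $\mathcal K^*$ and positive elsewhere. For horizon $t$ and $\tau=\min(\tau^*,t)$, optional stopping gives, for every policy,
$$
t\cdot\mathrm{obj}-\mathbb E[\text{payoff}]=\mathbb E\Big[\zeta_0(t-\tau)+\zeta\cdot(tb-Y_\tau)+\sum_{u\le\tau}\Delta_{a_u}\Big]+O(1).\tag{1}
$$
Every coordinate of $tb-Y_\tau$ is at least $-1$. Hence no policy earns more than $t\cdot\mathrm{obj}+L$, and (1) bounds $R_t$ from above up to a constant.

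### 3.2. Solution methodology.

We store the imbalance in a lattice. A *rounding scheme* for a set $\mathcal C$ of resources consists of a lattice $\Lambda\supset\mathbb Z^{\mathcal C}$ and a random rule that maps each possible consumption $c$ to a point of $\Lambda$ with mean $c-b$. Its *size* is the index of $\mathbb Z^{\mathcal C}$ in $\Lambda$. It has *accuracy* $\sigma$ if the rounding error has norm at most $d$ and mean square at most $d\sigma^2$.

For example, unbiased rounding of each coordinate to a neighboring multiple of $1/n$ has size $n^{|\mathcal C|}$ and accuracy $1/n$.

> **Algorithm: Lattice-Balance.**
>
> **Step-Learn.** For $\delta=1/2,1/4,\dots$, while $\delta\ge1/\ln T$, pull each arm $\lceil2(d+1)\delta^{-2}\ln T\rceil$ times. Replace each observed number by a random bit with that mean, and average the bits to get estimates $\hat\mu_k$. Stop if there is a pair $(\mathcal K,\mathcal C)$ such that every array of means within $\delta$ of the estimates, arm by arm, has two properties. It satisfies Assumption 1 with this pair, and the convex hull of $(\mu^c_k)_{k\in\mathcal K}$ in $\mathbb R^{\mathcal C}$ contains the ball of radius $4\delta$ around $b$.
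>
> **Step-Balance.** Start a counter at $x=0$. In each round, pull an arm $k\in\mathcal K$ minimizing $x\cdot\hat\mu^c_k$, and add the rounded value of $c_t-b$ to $x$.
>
> If Step-Learn never stops, or if $|x|$ exceeds $\ln^2T$, pull arm 1 from then on.

Step-Learn has $\ln^{O(1)}T$ states and possible outputs. For each output, a scheme of size $\iota$ needs at most $\iota(2\ln^2T+1)^d$ counter values. So $M$ states accommodate schemes of size $M/\ln^LT$ for all sets $\mathcal C$ at once.

By Hoeffding's inequality, all estimates are $\delta$-accurate with probability $1-O(1/T)$. Assumption 1 is an open condition, and it places $b$ in the interior of the simplex spanned by the optimal arms. On this event, Step-Learn therefore stops within $L\ln T$ rounds, with $(\mathcal K,\mathcal C)=(\mathcal K^*,\mathcal C^*)$ and $\delta\ge1/L$. The arm $k$ chosen at counter value $x$ then satisfies
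$$
x\cdot(\mu^c_k-b')\le-\delta|x|\qquad\text{whenever }|b'-b|\le\delta.\tag{2}
$$

**Lemma 3.** *Let $(x_t)$ be an adapted process with $x_0=0$ and increments bounded by $L$. Suppose that $x_t\cdot\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]\le-|x_t|/L$ whenever $|x_t|>1$. Then $\max_{t\le T}|x_t|=O(\ln T)$ with probability at least $1-1/T$.*

*Proof.* We have $|x+v|\le|x|+x\cdot v/|x|+|v|^2/(2|x|)$. So above a constant level, the drift of $|x_t|$ is at most a negative constant. Apply Azuma's inequality to each excursion above that level, with a union bound over its start and duration. ∎

**Lemma 4.** *If the scheme used for $\mathcal C^*$ has accuracy $\sigma$, then for Lattice-Balance the quantity (1) is at most $L(\ln T+\sigma\sqrt T)$ for every $t\le T$. The same bound holds for $\bar R_T$.*

*Proof.* Events of probability $O(1/T)$ cost $O(1)$. So assume that Step-Learn succeeds and, by (2) and Lemma 3, that the counter stays below $L\ln T$. The counter differs from $D_u$ by the imbalance of Step-Learn and by the martingale of rounding errors. Doob's inequality gives
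$$\mathbb E\max_{u\le T}|D_u|\le L(\ln T+\sigma\sqrt T).$$

Let $V_u=\sum_{j\le u}(c_j-\mu^c_{a_j})$. The optimal basis is invertible, so $|n_{k,u}-u\xi_k|\le L(\ln T+|D_u|+|V_u|)$. At time $u$, the consumption of a nonbinding resource $i$ thus exceeds $ub(i)$ by at most
$$L(\ln T+|D_u|+|V_u|)-u/L.\tag{3}$$
By Azuma's inequality, $\sup_u(L|V_u|-u/L)$ has bounded expectation.

If resource $i$ ends the game, its excess at time $\tau$ is at least $b(i)(t-\tau)$. This gives the stated bound for $\mathbb E[t-\tau]$. The other terms in (1) are at most $L(t-\tau+|D_\tau|+\ln T)$. ∎

When only time binds there is no counter, so $O(\ln\ln T)$ bits give logarithmic regret. The next lemma is the starting point for all lower bounds.

**Lemma 5.** *For every controller and every $t\le T$,*
$$\mathbb E|D_t|+\sum_k|\mathbb En_{k,t}-t\xi_k|\le L(R_t+\ln T).$$

*Proof.* Lemma 4 with $\sigma\le T^{-1/2}$ shows that the optimal policy earns at least $t\cdot\mathrm{obj}-L\ln T$. By (1), the quantities $t-\tau$, $|tb-Y_\tau|$ and the number of pulls outside $\mathcal K^*$ up to $\tau$ all have mean at most $L(R_t+\ln T)$. Passing from $\tau$ to $t$ changes the last two by at most $L(t-\tau)$. Inverting the optimal basis bounds the remaining expected counts. ∎

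## 4. Divisible resources.

**Specification of the algorithm.** Round each coordinate to a multiple of $1/n$, with $n$ as large as the memory allows.

**Regret analysis.** A controller with small regret must locate most outcomes accurately from its next state alone. The next lemma counts how many possible next states this takes.

**Lemma 6.** *There is $\epsilon>0$, depending only on the instance, with the following property. Let $\sigma>0$. Before each round $t\le T'$, let the past determine $m_t$ points of $\mathbb R^p$. Let $E_t$ be an event on which the divisible part of $c_t$ is within $\sigma/2$ of one of them in sup norm. If $\mathbb En_{k_0,T'}\ge\xi_{k_0}T'/2$ and $\sum_t\mathbb P[E_t^c]\le\epsilon T'$, then*
$$\mathbb E\sum_{t\le T'}m_t\mathbf 1_{E_t}\ge T'\sigma^{-p}/L.$$

*Proof.* For $p=0$, the event $E_t$ forces $m_t\ge1$, which suffices. Otherwise, the law in Assumption 2 dominates a measure with some mass $\beta>0$ and density at most one. If $a_t=k_0$ and $m_t\le\beta\sigma^{-p}/2$, then $E_t$ fails with conditional probability at least $\beta/2$. The expected number of such rounds is therefore at most $2\epsilon T'/\beta$. For small $\epsilon$, this leaves at least $\xi_{k_0}T'/4$ rounds in expectation in which $E_t$ holds and $m_t>\beta\sigma^{-p}/2$. ∎

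**Theorem 1.** *Let $q=0$ and $p\ge1$. For $M\ge\ln^LT$, Lattice-Balance has $\bar R_T\lesssim1+\sqrt T\,M^{-1/p}$. Every $M$-state controller has*
$$R_T\ge\sqrt T\,M^{-1/p}/L-L\ln T.$$

*Proof.* The upper bound is Lemma 4. For the lower bound, let $\rho$ be the right-hand side of Lemma 5 at $t=T$. We may assume $\rho\le\sqrt T$, so that $\mathbb En_{k_0,T}\ge\xi_{k_0}T/2$.

The martingale $Z_t=\mathbb E[D_T\mid\mathcal F_t]$ has the form $D_t+h_t(S_t)$ for deterministic functions $h_t$. Let $E_t$ be the event $|Z_t-Z_{t-1}|_\infty\le\sigma/2$. By Lemma 1, for every $x>0$,
$$\frac1T\sum_t\mathbb P[E_t^c]\le p\Big(\frac{3\rho}x+\frac{4x^2}{\sigma^2T}\Big).$$
For a suitable $x$ of order $\rho$, this is at most $\epsilon$ when $\sigma=L\rho/\sqrt T$. On $E_t$, the consumption is within $\sigma/2$ of one of the $M$ points $b+h_{t-1}(S_{t-1})-h_t(s)$. Lemma 6 gives $M\ge\sigma^{-p}/L$. ∎

## 5. Divisible and indivisible resources at all horizons.

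**Specification of the algorithm.** Divisible coordinates are rounded as before. Indivisible consumption already lies in the lattice, so only the constant $b^\circ$ needs rounding. We choose the lattice to suit it.

**Lemma 7.** *Under Assumption 3, for $T^{-1/2}\le\sigma\le1$ there is a scheme of accuracy $\sigma$ and size $\lesssim\sigma^{-\kappa}$.*

*Proof.* The divisible coordinates contribute a factor $\lceil1/\sigma\rceil^p$. For $q\ge1$, put $w=\sigma^{-2q/(q+2)}$ and consider the lattice
$$\{(j/w,\ w^{1/q}(jb^\circ-y)):j\in\mathbb Z,\ y\in\mathbb Z^q\}.$$
Its nonzero vectors have norm at least $1/(L\ln^2(2w))$, by Assumption 3. Its dual consists of the points $(w(u\cdot b^\circ-l),-w^{-1/q}u)$ with $u\in\mathbb Z^q$ and $l\in\mathbb Z$.

Put $m=L\ln^2(2w)\ge1$. Lemma 2 provides integer vectors $u_1,\dots,u_q$ with
$$|u_i-2qm\,w^{1/q}e_i|\le m\,w^{1/q},\qquad\|u_i\cdot b^\circ\|\le m/w.$$
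The matrix $U$ with these rows is $2qm\,w^{1/q}(I+E)$, where $E$ has operator norm at most $1/2$. So $U^{-1}\mathbb Z^q$ contains $\mathbb Z^q$ with index $|\det U|\le(3qm)^qw$.

Round each coordinate of $Ub^\circ$ without bias to a neighboring integer, and apply $U^{-1}$. Each coordinate is rounded with variance at most $m/w$, and $U^{-1}$ has norm at most $1/(qm\,w^{1/q})$. The mean square error is thus at most $w^{-1-2/q}=\sigma^2$. ∎

**Regret analysis.** If a state recurs after $j$ rounds, the imbalance has changed by an integer vector minus $jb^\circ$, and the controller cannot know it. An accuracy of $\sigma$ per round tolerates this only if $\|jb^\circ\|\le\sigma\sqrt j$. This motivates the definitions
$$r(w)=\#\{0\le j<w:\|jb^\circ\|\le\sigma\sqrt j\},\qquad\Pi(\sigma)=\max_{w\in\mathbb N,\,w\ge1}\frac w{r(w)}.$$
Every $j\ge\sigma^{-2}$ is counted, so the maximum is attained at some $w\le\lceil\sigma^{-2}\rceil$. For $q=0$ we have $\Pi=1$.

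**Lemma 8.** *If an $M$-state controller satisfies $L(\bar R_T+\ln T)\ln^2T/\sqrt T\le\sigma\le1$, then*
$$M\ge\sigma^{-p}\,\Pi(\sigma)/L.$$

*Sketch of proof.* Averaging over the horizon makes the functions $h_t$ of Theorem 1 independent of $t$. Each state then has a phase in $\mathbb R^q/\mathbb Z^q$, which advances by about $b^\circ$ per round. In a typical round, only $O(M/\Pi)$ states have the right phase to come next. Lemma 6 requires order $\sigma^{-p}$ of them. The full proof is in Appendix A. ∎

**Theorem 2.** *Suppose that Assumption 3 holds and $p+q\ge1$. Every $M$-state controller satisfies*
$$1+\bar R_T\gtrsim\sqrt T\,M^{-1/\kappa}.$$
*For $M\ge\ln^LT$, Lattice-Balance satisfies $\bar R_T\lesssim1+\sqrt T\,M^{-1/\kappa}$. With $T^{\kappa/2}\ln^LT$ states, it satisfies $\bar R_T=O(\ln T)$.*

*Proof.* The upper bounds follow from Lemmas 4 and 7. For the lower bound, set $\sigma=L(\bar R_T+\ln T)\ln^2T/\sqrt T$. If $\sigma>1$, there is nothing to prove. Otherwise, by Assumption 3, the least $j\ge1$ with $\|jb^\circ\|\le\sigma\sqrt j$ satisfies $j\gtrsim\sigma^{-2q/(q+2)}$. Since $r(j)=1$, we have $\Pi\ge j$, and Lemma 8 gives $M\gtrsim\sigma^{-\kappa}$. ∎

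With one indivisible resource, Assumption 3 can be dropped. Define
$$\nu(\sigma)=\min\{n\ge1:\|nb^\circ\|\le\sigma^2n^2\}.$$

**Theorem 3.** *Let $q=1$ and $0<\sigma\le1$. Then $\sigma^{-p}\nu(\sigma)\ln^LT$ states suffice for $\bar R_T\le L(\ln T+\sigma\sqrt T)$. Conversely, $\bar R_T+\ln T\le\sigma\sqrt T/(L\ln^2T)$ requires $\sigma^{-p}\nu(\sigma)/L$ states.*

*Proof.* Rounding $b^\circ$ to a multiple of $1/n$ has variance at most $\|nb^\circ\|/n^2$. With Lemma 4, this proves the first claim. For the second, by Lemma 8 it is enough to show $\nu(\sigma)\le5\Pi$.

Let $j$ be the least positive integer with $\|jb^\circ\|\le\sigma\sqrt j$, so that $j\le\Pi$. Let $y$ be an integer nearest to $jb^\circ$, and put $\eta=|b^\circ-y/j|$. Then $j\eta^2\le\sigma^2$, and $\gcd(y,j)=1$ by minimality.

Suppose that $\eta>4\sigma^2\Pi$, and take $w=\lceil1/(2j\eta)\rceil$. For $0<i<w$, the distance from $ib^\circ$ to $j^{-1}\mathbb Z$ is $i\eta$. If such an $i$ is counted by $r(w)$, then $i\le\sigma^2/\eta^2$ and
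$$\|iy/j\|\le\sigma^2/\eta+i\eta<1/j,$$
so $j$ divides $i$. Hence $r(w)\le2\sigma^2/(j\eta^2)$. This gives $\Pi\ge\eta/(4\sigma^2)$, a contradiction.

Thus $\eta\le4\sigma^2\Pi$. A multiple $n$ of $j$ in $[4\Pi,5\Pi]$ then has $\|nb^\circ\|\le n\eta\le\sigma^2n^2$. ∎

## 6. An announced horizon and one indivisible resource.

In this section $p=0$ and $q=1$, Assumption 3 holds, and we write $b$ for $b^\circ$.

**Specification of the algorithm.** The controller follows a target generated by a noisy clock. The target is shaped so that the clock's error has no effect on its value at time $T$.

By Dirichlet's theorem, there are integers $y$ and $1\le n\le T^{1/4}\ln^4T$ with $|nb-y|\le T^{-1/4}/\ln^4T$. Assumption 3 forces $n\ge T^{1/4}\ln T$.

Run Step-Learn and put $n'=4/\delta$. Choose an integer $y'$ such that $b'=y'/n'$ lies on the other side of $b$ from $y/n$, with $\delta/4\le|b'-b|\le\delta/2$. Define $f\in[0,1/n]$ by
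$$y+fy'=b(n+fn').$$

A *segment* $(u,v)$ is a chain of $u$ clock states along which a target $X$ rises linearly by the integer $v$. Put $g=\lfloor n/(4n')\rfloor$. A *lap* consists of:

1. $g$ segments $(n',y')$;
2. one segment $(n-2gn',\,y-2gy')$;
3. $g$ more segments $(n',y')$;
4. with probability $f$, one extra segment $(n',y')$.

Choose integers $m$ and $t_1\in[n,3n]$ with $|T-t_1-m(n+fn')|\le1$. The clock runs through a segment $(t_1,\lfloor t_1b\rfloor)$ and then repeats laps forever. The counter stores the consumption since Step-Learn minus $\lfloor X\rfloor$. Arms are chosen as in Step-Balance, with the same overflow rule.

The increments of $\lfloor X\rfloor$ are determined by the clock state, so the controller has $\lesssim T^{1/4}$ states.

**Regret analysis.**

**Lemma 9.** *This controller has $R_T=O(\ln T)$.*

*Proof.* We may discard events of probability $O(1/T)$, so assume that Step-Learn succeeds. Measure time from its end for now.

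The number $A$ of extra segments in the first $m$ laps is binomial with mean $mf\le T/n^2\le n^2/\ln^4T$. By Bernstein's inequality, we may assume that lap $m$ ends within $n/5$ rounds of time $T$. The target has slope $b'$ throughout that neighborhood of the end of the lap. Therefore
$$X_T=\lfloor t_1b\rfloor+my+Ay'+b'(T-t_1-mn-An').$$
The terms in $A$ cancel, and the definitions of $f$ and $m$ give $X_T=Tb+O(1)$.

All slopes of $X$ are within $\delta$ of $b$, and so exceed $b/2$. By (2) and Lemma 3, consumption stays within $L\ln T$ of $X$. Restoring the rounds of Step-Learn changes these estimates by $O(\ln T)$. Hence $|D_T|\le L\ln T$, and the binding resource lasts until time $T-L\ln T$. The nonbinding resources last until $T$, by (3) at $u=T$. The claim follows from (1). ∎

**Lemma 10.** *If an $M$-state controller has $\mathbb E|D_T|\le\rho$ with $\rho\ge1$, then*
$$\rho\,(\rho+M)\,M^3\gtrsim T.$$

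*Sketch of proof.* Decompose the trajectory into loops. Concentration of $Y_T$ forces all but about $\rho^2M^2$ groups of loops to consume at exactly the same rate $y/n$, with $n\lesssim M$. By Assumption 3, the rest of the trajectory must make up a discrepancy of about $T/n^2$. The imbalance is also small at horizons close to $T$, and this limits the discrepancy that the rest can supply. The full proof is in Appendix B. ∎

**Theorem 4.** *There is a controller with $T^{1/4}\ln^LT$ states and $R_T=O(\ln T)$. Every $M$-state controller satisfies*
$$1+R_T\gtrsim\min\Big\{\sqrt{T/M^3},\ T/M^4\Big\}.$$

*Proof.* Combine Lemmas 5, 9 and 10. ∎

In particular, $T^{1/4-\epsilon}$ states force polynomial regret for every $\epsilon>0$. For $\ln^LT\le M\le T^{1/5}$, the lower bound matches Theorem 2, so announcing the horizon saves at most logarithmic factors in that range.

## 7. Concluding remark.

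For almost every budget rate, Theorem 2 determines the trade-off between memory and $\bar R_T$ up to logarithmic factors. Two questions remain for an announced horizon. With one indivisible resource, our regret bounds do not match when $T^{1/5}<M<T^{1/4}$. We also have not determined the threshold when an indivisible resource binds together with further resources other than time.

## Appendix A. Proofs for Section 5.

### A.1. Proof of Lemma 8.

Let $\rho=L(\bar R_T+\ln T)$ bound the left-hand side of Lemma 5 for all $t\le T$. Put $T'=\lfloor T/(4\ln T)\rfloor$. The hypothesis gives $\rho\le\sqrt T$ and $\lceil\sigma^{-2}\rceil\le T'$. In particular, $\mathbb En_{k_0,T'}\ge\xi_{k_0}T'/2$.

Let $N$ be independent of the trajectory, with $\mathbb P[N\ge t]=(1-1/T')^t$. The contribution of $N>T$ is negligible, so $\mathbb E|D_N|\le2\rho$. Let $h(s)$ be the mean of $D_N$ when the controller starts in state $s$, and put
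$$Z_t=D_t+h(S_t).$$
By memorylessness, the martingale $\mathbb E[D_N\mid\mathcal F_t,\min(N,t)]$ equals $Z_t$ on $\{N\ge t\}$.

Call $t\in\{0,\dots,T'-1\}$ *calm* if $|Z_{t+j}-Z_t|_\infty\le\sigma\sqrt j/3$ for all $1\le j\le T'$.

**Fact 1.** *The expected fraction of times that are not calm is at most the constant $\epsilon$ of Lemma 6.*

*Proof.* Fix a coordinate and a power of two $\ell\le2T'$, and let $\lambda=\sigma\sqrt\ell/10$. Consider the successive times at which this coordinate of $Z$ has moved by at least $\lambda$ since the previous such time. Let $A$ be their number up to time $2T'$.

Apply Lemma 1 to the martingale above, sampled at the corresponding stopping times. The event $\{N\ge2T'\}$ is independent of the trajectory and has probability at least $1/16$. Hence $\mathbb P[\lambda^2A>x^2]\le96\rho/x$, and
$$\mathbb E\min(1,\ell A/T')\le\frac{96\rho}x+\frac{100x^2}{\sigma^2T'}.$$

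If calmness of $t$ fails in this coordinate for some $j\in(\ell/2,\ell]$, then $(t,t+\ell]$ contains one of the stopping times. At most $\ell A$ values of $t$ have this property. Take $x=L\rho\ln T$ and sum over the $O(\ln T)$ choices of coordinate and $\ell$. The hypothesis on $\sigma$, with a large enough constant, makes the sum at most $\epsilon$. ∎

Let $h^\circ$ denote the indivisible coordinates of $h$, and define
$$\mathcal N_t=\{s:\|h^\circ(s)-h^\circ(S_t)-b^\circ\|\le\sigma/3\}.$$
Indivisible consumption is integral, so $h^\circ(S_t)\equiv Z^\circ_t+tb^\circ$ modulo $\mathbb Z^q$.

If $t$ is calm, then $S_{t+1}\in\mathcal N_t$. The divisible part of $c_{t+1}$ is then within $\sigma/3$ of that of $b+h(S_t)-h(s)$ for some $s\in\mathcal N_t$. Lemma 6 gives
$$\mathbb E\sum_{t\text{ calm}}|\mathcal N_t|\ge T'\sigma^{-p}/L.$$

On the other hand, if $t<t'$ are calm and $\mathcal N_t$ meets $\mathcal N_{t'}$, then
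$$\|(t'-t)b^\circ\|\le2\sigma/3+\sigma\sqrt{t'-t}/3\le\sigma\sqrt{t'-t}.$$
So among any $w$ consecutive times, a given state lies in $\mathcal N_t$ for at most $r(w)$ calm times $t$. Taking $w\le T'$ that attains $\Pi(\sigma)$, we get
$$\sum_{t\text{ calm}}|\mathcal N_t|\le M\,r(w)\lceil T'/w\rceil\le2MT'/\Pi(\sigma).$$
Comparing the two bounds proves the lemma. ∎

## Appendix B. Proofs for Section 6.

### B.1. Proof of Lemma 10.

Put $G=\ln^3T$, $H=GM$ and $W=G(\rho+H)$. It suffices to derive a contradiction from
$$T\ge G^{20}\rho WH^3.\tag{4}$$
Set
$$\theta_1=\frac1{G^2\rho},\qquad\theta_2=\frac1{G^2W},\qquad\varepsilon=\frac1{G^3\rho H},\qquad J=\frac G{\varepsilon^2}.$$
Note that $\varepsilon H=\theta_1/G$. Let $a$ be the largest power of two not exceeding $T/(GHJ)$. By (4), $a\ge2$. A *scale* is a power of two $\ell\in[T/J,T]$. We write $e(x)=\exp(2\pi ix)$.

**The decomposition.** Let $N_1,N_2$ be independent, with $\mathbb P[N_i\ge t]=z^t$ and $z=1-1/T$. Run the controller for $N=N_1+N_2$ rounds, and let $s=S_{N_1}$.

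Fix a scale $\ell$. At each time $t$ of $[0,N_1]$, and separately at each time of $[N_1,N]$, place $j\ge0$ *breakpoints* with probability $(1-\lambda(S_t))\lambda(S_t)^j$. Here $\lambda(s)=1/a$, and $\lambda(x)=1/\ell$ for $x\ne s$. Use the same breakpoints at $s$ for all scales. Breakpoints at other states are called *cuts*. The breakpoints and the time $N_1$ split the trajectory into *stretches*, some possibly empty.

Decompose each stretch by last exits. This gives a self-avoiding path $x_0,\dots,x_r$ with $r<M$, and at each $x_i$ a sequence of *loops*, which we call a *slot*. A loop at $x_i$ is an excursion from $x_i$ to its next visit that avoids $x_0,\dots,x_{i-1}$.

A *run* is a sequence of consecutive loops in a slot. A run or slot $v$ has a duration $n_v$ and a consumption $y_v$. The *skeleton* $\gamma$ consists of the two lists of self-avoiding paths, before and after $N_1$, with their consumptions. It determines $s$ and $S_N$.

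Let $\mathbb Q$ be the law of this construction. Given $\gamma$, the probability of a configuration is proportional to a product over the rounds in its loops. A round that goes from $x$ to $x'$ and consumes $c$ contributes its transition probability times $z(1-\lambda(x'))$. Each slot may contain any finite sequence of admissible loops. Hence, **given $\gamma$, the slots are independent, and each consists of a geometric number of i.i.d. loops.**

Let $\mathbb Q'$ be $\mathbb Q$ conditioned on $T-W\le N\le T$. We have $\mathbb Q[N=t]\le L/T$ for all $t$, and $\mathbb Q[N=t]\ge1/(LT)$ on $[T/2,T]$. Given $N$, the trajectory has its usual law, and $N_1$ is uniform and independent of it.

With $\mathbb Q'$-probability $1-o(1)$, the following hold at all scales:

- (a) every stretch lasts at most $\ell\ln^2T$ rounds;
- (b) every interval of length $u$ contains at most $G(1+u/\ell)$ cuts;
- (c) there are at most $\sqrt G\,J$ cuts over all scales together;
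- (d) $|Y_N-Nb|\le GW$;
- (e) the state $s$ is visited at least $T/H$ times.

Items (a) and (b) follow from exponential tail bounds. Items (c) and (d) follow from Markov's inequality, using $\mathbb E|Y_t-Tb|\le\rho+|t-T|$. For (e), states with fewer visits account for at most $MT/H=T/G$ times.

**Fact 2.** *Let $\beta_1,\beta_2,\dots$ be i.i.d. in $[-1/2,1/2]$, and let $A\ge0$ be an independent geometric variable. Put $\chi=\mathbb E\,e(\sum_{i\le A}\beta_i)$. Then*
$$\mathbb E\max_{j\le j'\le A}\Big\|\sum_{i=j}^{j'}\beta_i\Big\|^2\le L\ln(1/|\chi|).$$

*Proof.* We may assume $|\chi|\ge1/2$. With $\bar A=\mathbb EA$, we have $\chi=1/(1+\psi)$, where $\psi=\bar A(1-\mathbb Ee(\beta_1))$. Hence
$$2\operatorname{Re}\psi+|\psi|^2=|\chi|^{-2}-1\le L\ln(1/|\chi|).$$
Also $\bar A\,\mathbb E\beta_1^2\le L\operatorname{Re}\psi$ and $\bar A|\mathbb E\beta_1|\le L|\psi|$. Doob's inequality bounds the expected maximum by $L(\bar A\,\mathbb E\beta_1^2+\bar A^2(\mathbb E\beta_1)^2)$. ∎

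**Fact 3.** *With $\mathbb Q'$-probability $1-o(1)$, the following holds at every scale. There are functions $\omega_i$ on $[0,\theta_i]$, with $|\omega_2|\le1/W$, such that the quantities*
$$\Xi_v=\sum_{i=1}^2\frac1{\theta_i}\int_0^{\theta_i}\max_{v'\text{ a run in }v}\|\omega_i(\theta)n_{v'}+\theta y_{v'}\|^2\,d\theta$$
*satisfy $\sum_{\text{slots }v}\Xi_v\le\ln^2T$.*

*Proof.* Fix a scale, and let $\chi(\omega,\theta)=\mathbb E_{\mathbb Q}[e(\omega N+\theta Y_N)\mid\gamma]$. Let $\omega_1(\theta)$ maximize $|\chi|$ over $[0,1]$, and let $\omega_2(\theta)$ maximize it over $[-1/W,1/W]$. We first show that, with probability $1-O(1/G)$, both maxima are at least $T^{-2}$ throughout their ranges of $\theta$.

For $t\le T$, put $\phi(t,x)=Tb-\mathbb E[Y_T-Y_t\mid S_t=x]$. Jensen's inequality gives $\mathbb E|Y_t-\phi(t,S_t)|\le\rho$. So, with $\mathbb Q'$-probability $1-O(1/G)$, the realized $\gamma$ and $t=N$ satisfy
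$$\mathbb E_{\mathbb Q}\big[|Y_N-\phi(t,S_N)|\;\big|\;\gamma,N=t\big]\le G\rho,\qquad\mathbb Q[N=t\mid\gamma]\ge2T^{-2}.$$
Since $\gamma$ determines $S_N$, for $\theta\le\theta_1$ we get
$$\Big|\int_0^1e(-\omega t)\chi(\omega,\theta)\,d\omega\Big|=\big|\mathbb E_{\mathbb Q}[\mathbf 1_{N=t}\,e(\theta Y_N)\mid\gamma]\big|\ge T^{-2}.$$

For $\omega_2$, use $\Psi(x)=(\sin(x/W)/(x/W))^4$, which is an average of $e(\omega x)$ over frequencies $|\omega|\le1/W$. Reweight $\mathbb Q$ by $\Psi(N-T)$, whose mean is of order $W/T$. The resulting law dominates $\mathbb Q'/L$, and under it $|Y_N-Tb|$ has mean at most $LW$. So, with $\mathbb Q'$-probability $1-O(1/G)$, the reweighted mean of $|Y_N-Tb|$ given $\gamma$ is at most $GW$, and $\mathbb E_{\mathbb Q}[\Psi(N-T)\mid\gamma]\ge2T^{-2}$. For $\theta\le\theta_2$, this yields
$$\big|\mathbb E_{\mathbb Q}[\Psi(N-T)\,e(\theta Y_N)\mid\gamma]\big|\ge T^{-2},$$
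as required.

Now $|\chi|$ is a product over slots. For such a skeleton, Fact 2 therefore gives $\mathbb E_{\mathbb Q}[\sum_v\Xi_v\mid\gamma]\le L\ln T$. The $\Xi_v$ are conditionally independent and lie in $[0,1]$, so their sum exceeds $\ln^2T$ with conditional probability at most $T^{-3}$. Passing to $\mathbb Q'$ costs a factor of at most $LT$. A union bound over the $O(\ln T)$ scales completes the proof. ∎

Call a slot *rigid* if $\Xi_v\le\varepsilon^2$. Over all scales together, at most $2J$ slots are not rigid.

**Fact 4.** *With $\mathbb Q'$-probability $1-o(1)$, there are $a$ consecutive excursions from $s$, of total duration at most $8aH$, that form a run in a rigid slot at every scale.*

*Proof.* By (e), there are at least $T/(4aH)\ge GJ/4$ disjoint blocks of $2a$ consecutive excursions from $s$. At least half of them last at most $8aH$ rounds. Discard those containing $N_1$.

Each remaining block, independently and with probability at least $1/8$, has a breakpoint at one of its first $a$ visits to $s$ and none at the next $a$. With high probability, at least $GJ/L$ blocks do. By (c), at least $GJ/L$ of these also contain no cut at any scale. At each scale, their second halves are runs in distinct slots. At most $2J$ of them ever lie in a slot that is not rigid. ∎

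The rest of the proof is deterministic, on an outcome satisfying (a)–(e) and Facts 3 and 4.

For $0\le i\le\log_2a$, split the run of Fact 4 into runs of $2^i$ loops. Let $(n_i,y_i)$ be the duration and consumption of a shortest one, and write $(n,y)=(n_0,y_0)$. Then
$$2^in\le n_i\le2^i\cdot8H,\qquad n_{i+1}/n_i\le16H/n.\tag{5}$$
These numbers do not depend on the scale. The *deviation* of a time interval $v$ is $\mathrm{dev}(v)=y_v-n_vy/n$.

We will use the following elementary bound. For real $x$ and $\theta$ uniform on $[0,\theta_i]$,
$$\|\theta x\|\ge\tfrac1{10}\min(1,\theta_i|x|)\quad\text{with probability at least }0.6.\tag{6}$$

**Fact 5.** *We have $y_i/n_i=y/n$ for all $i$. At every scale, at most $2GJ$ slots have nonzero deviation.*

*Proof.* For a run $v$, let $\beta_v(\theta)\in[-1/2,1/2]$ be congruent to $\omega_1(\theta)n_v+\theta y_v$ modulo 1. Write $\beta_i$ for its value on $(n_i,y_i)$. Then
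$$\theta(ny_v-n_vy)\equiv n\beta_v-n_v\beta_0\pmod1.\tag{7}$$
In a rigid slot, all runs have $|\beta_v|\le10\varepsilon$ on 99% of $[0,\theta_1]$. Let $\Theta$ be this set for the slot of Fact 4.

We show by induction that $|\beta_0|\le10\varepsilon n/n_i$ on $\Theta$. This holds for $i=0$. If it holds for $i$, then by (5) both $n|\beta_{i+1}|$ and $n_{i+1}|\beta_0|$ are at most $L\varepsilon H=L\theta_1/G$ on $\Theta$. By (6) and (7), the integer $ny_{i+1}-n_{i+1}y$ is zero. Then (7) gives $n\beta_{i+1}=n_{i+1}\beta_0$, since both sides are small. This completes the induction, and shows that $|\beta_0|\le10\varepsilon/a$ on $\Theta$.

Now take any rigid slot with $n_v\le T/(GJ)\le2aH$. The right-hand side of (7) is at most $L\varepsilon H$ in absolute value on 98% of $[0,\theta_1]$. By (6), its deviation is zero. At most $GJ$ slots are longer, and at most $2J$ are not rigid. ∎

Put $F=an/\varepsilon$ and $\Omega=T/(Hn)$. The definitions and $n\le8H$ give
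$$\frac{Tn}{2G^5\rho H^2}\le F\le\frac{Tn}{G^5\rho H^2},\qquad\Omega\ge\frac T{8H^2}.$$
Let $\Gamma(u)$ be the largest absolute deviation of a subinterval of $[0,N]$ of length at most $u$. Clearly $\Gamma(u)\le u$.

**Fact 6.** *For every scale $\ell\le F/G$ and every $u$,*
$$\Gamma(u)\le2G\,\Gamma(G\ell)+LH(1+u/\ell)+L\Omega/G^{13}.$$

*Proof.* Put $\eta(\theta)=\omega_2(\theta)+\theta y/n$, so that $|\eta|\le2/W$ on $[0,\theta_2]$. For every run,
$$\omega_2(\theta)n_v+\theta y_v=\theta\,\mathrm{dev}(v)+n_v\eta(\theta).\tag{8}$$
By Fact 5 and rigidity, on 99% of $[0,\theta_2]$ we have $\|n_i\eta\|\le10\varepsilon$ for all $i$.

On this set, $n|\eta|\le16H/W<1/2$, so $n|\eta|\le10\varepsilon$. If $n_i|\eta|\le10\varepsilon$, then (5) gives $n_{i+1}|\eta|<1/2$, and hence $n_{i+1}|\eta|\le10\varepsilon$. By induction, $|\eta|\le10/F$.

From (6) and (8), every slot now satisfies
$$\min(1,\theta_2|\mathrm{dev}(v)|)\le L\big(\sqrt{\Xi_v}+n_v/F\big).$$
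By (a), $n_v/F\le1/\ln T$. By Fact 3, the right-hand side is thus below 1 for all but at most $G$ exceptional slots. By Fact 5 and the Cauchy–Schwarz inequality, the absolute deviations of the other slots sum to at most
$$LG^2W\Big(\sqrt{2GJ\ln^2T}+\frac TF\Big)\le\frac{LG^7W\rho H^2}{n}\le\frac{L\Omega}{G^{13}},$$
where the last step uses (4).

An interval of length at most $u$ consists of whole stretches and at most two partial ones. Each partial stretch and each exceptional slot contributes at most $\Gamma(G\ell)$. It remains to count the rounds that lie in no slot. A stretch from $s$ to $s$ has none, and any other stretch has fewer than $M$. By (b), there are at most $LH(1+u/\ell)$ in total. ∎

**Conclusion of the proof.** Let $\ell_0$ be the smallest scale, and let $\ell_1$ be the least power of two that is at least $\max(\ell_0,G^2H^2n)$. By (4) and the bounds on $F$, both are scales and both are at most $F/G$. We also have
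$$G^2\ell_0\le\frac{L\Omega}{G^5},\qquad\frac{HG\ell_1}{\ell_0}\le2HG+\frac{2G^{10}\rho^2H^5n}T\le\frac{L\Omega}{G^5}.$$
The last inequality uses $n\le8H$ and $T\ge G^{20}\rho H^4$.

Fact 6 at scale $\ell_0$ therefore gives $\Gamma(G\ell_1)\le L\Omega/G^5$. Applying it again at scale $\ell_1$, where $HT/\ell_1\le\Omega/G^2$, gives
$$\Gamma(T)\le L\Omega/G^2.$$
However, Assumption 3 and (d) give
$$\Gamma(T)\ge|Y_N-Ny/n|\ge\frac{T\|nb\|}{2n}-GW\ge\frac{\Omega}{L\ln^2T}.$$
Since $G=\ln^3T$, these two bounds are incompatible for large $T$. Hence (4) fails, which proves the lemma. ∎

## References

[1] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

[2] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3, 1987.

[3] A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. *J. ACM* 65, 2018.

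[4] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[6] M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

[7] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

[8] T. M. Cover and M. E. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inform. Theory* 16, 1970.

[9] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[10] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[11] F. I. Karpelevich. On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR Ser. Mat.* 15, 1951.

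[12] R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*, 2022.

[13] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[14] X. Li, C. Sun and Y. Ye. The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. *ICML*, 2021.

[15] D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.

[16] Z. Lyu and Z. Huang. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.

[17] R. Morris. Counting large numbers of events in small registers. *Comm. ACM* 21, 1978.

[18] K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. *NeurIPS*, 2021.

[19] D. Simchi-Levi, Y. Xu and J. Zhao. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067, 2019.
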